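# On how much covariate balance protects a linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of a regression coefficient on a binary treatment is at most the product of model misspecification and covariate imbalance. The misspecification in this product is measured at the fitted coefficients, however, so it changes whenever the sample is rebalanced. We determine what balance guarantees when misspecification is held fixed. A total variation or Kolmogorov-Smirnov imbalance $c$ permits a bias of order $\sqrt c$, and we find the sharp constants. Under a constant treatment effect, a Wasserstein imbalance $c$ permits a bias of order $c$ in a linear specification, $c^{3/4}$ in a quadratic one, and $c^{1/(q-1)}$ in one of degree $q\ge3$. For analytic covariates, Wasserstein balance gives a uniform guarantee if and only if the covariates form a Chebyshev system, which is impossible with two or more continuous controls. Finally, for polynomial models, other weights restore the order $c$ at a vanishing cost in standard error.

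> "Remember that all models are wrong; the practical question is how wrong do they have to be to not be useful."
> —Box and Draper (1987)

## 1 Introduction

Choi (2025) offers a justification for the "design phase" of Imbens and Rubin (2015), in which a researcher discards units until the treated and untreated look alike, and only then runs her regression. He proves that the regression estimand $\beta$ and the average effect on the treated $\tau$ satisfy
$$|\beta-\tau|\le mc,\tag{1}$$
where $c$ is a distance between the two covariate distributions and $m$ measures misspecification. Halving the imbalance thus appears to double how wrong her model may be.

In this paper, we ask whether it does. The difficulty is that $m$ is the distance from the truth to the regression function *fitted on the selected subsample*. A change of subsample moves both factors in (1). We show that $m$ can diverge as $c$ vanishes, while the truth and the model stay the same.

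To fix ideas, suppose that the treatment effect is constant and that the true conditional mean lies within distance one of *some* member of the researcher's model. How large can the bias be in a subsample with imbalance $c$? The table gives the exact order as $c\to0$. Its last column concerns bounded controls, and subsamples in which the treatment is not nearly collinear with the covariates.

| Covariates | Total variation | Kolmogorov-Smirnov | Wasserstein |
|---|---|---|---|
| None | $c$ | $c$ | $c$ |
| $x$ | $c^{1/2}$ | $c^{1/2}$ | $c$ |
| $x,x^2$ | $c^{1/2}$ | $c^{1/2}$ | $c^{3/4}$ |
| $x,\dots,x^q$, $q\ge3$ | $c^{1/2}$ | $(qc)^{1/2}$ | $c^{1/(q-1)}$ |
| $x_1,\dots,x_p$, $p\ge2$ | $c^{1/2}$ | not considered | $1$ |

Section 3 isolates the term that refitting adds to the bias. Section 4 establishes the table and treats heterogeneous effects. Section 5 shows that, for polynomial models, the loss comes from least squares and can be avoided.

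### 1.1 Related literature

This paper builds on Choi (2025), whose framework and imbalance measures we use. His bounds remain valid in all our examples. What we add are bounds whose misspecification factor does not depend on the subsample, together with matching lower bounds.

The view that balance makes regression robust goes back at least to Rubin (1973); see also Ho et al. (2007). Abadie and Spiess (2022) and Guo and Rothenhäusler (2023) give large-sample theory for regression after matching, and Jin (2026) does so for the unadjusted comparison. They study particular matching procedures applied to a fixed population. We study what a reported imbalance certifies, however the subsample was obtained.

The danger of extrapolation by least squares is well known (Imbens, 2015; Gelman and Imbens, 2019). Chattopadhyay and Zubizarreta (2023) observe that its implied weights can unbalance functions omitted from the model. Armstrong and Kolesár (2021) compute the worst-case bias of linear estimators in a given sample. In prediction problems, Lattimore et al. (2020) and Maran and Szepesvári (2026) quantify how least squares amplifies a uniform approximation error. To our knowledge, the worst case over designs with a given imbalance has not been determined.

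We also borrow several tools. Counting sign changes is a standard method for Chebyshev systems (Karlin and Studden, 1966), and fractional powers linking moments to the Wasserstein distance appear in Wu and Yang (2020). Section 5 uses the duality of Donoho (1994).

## 2 Framework

Let $X\in\mathcal X\subseteq\mathbb R^p$ be the controls, $D\in\{0,1\}$ the treatment, and $f(x,d)\equiv\mathbf E[Y\mid X=x,D=d]$. Given covariates $s:\mathcal X\to\mathbb R^q$, the researcher regresses $Y$ on $Z\equiv(1,D,s(X)')'$. Her model consists of the functions $l_\theta(x,d)\equiv(1,d,s(x)')\theta$.

Fix a treated share $\pi\in(0,1)$, and let $v\equiv\pi(1-\pi)$. A *design* is a distribution $G$ of $(X,D)$ that meets the following condition.

**Assumption 1.** *$G$ has finite support, $\mathbf{Pr}_G[D=1]=\pi$, and $\mathbf E_G[ZZ']$ is positive definite.*

Let $G^d$ be the distribution of $X$ given $D=d$. The estimand $\beta$ is the second entry of $\theta_G\equiv(\mathbf E_G[ZZ'])^{-1}\mathbf E_G[Zf(X,D)]$, and the parameter is $\tau\equiv\int(f(x,1)-f(x,0))\,G^1(\mathrm dx)$. When $G$ is the empirical distribution of a subsample chosen without the outcomes, $\beta$ is the conditional mean of the least squares estimator.

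We use three measures of imbalance, each paired with a seminorm.

- The total variation distance $c^{\rm TV}\equiv\sum_x|G^1\{x\}-G^0\{x\}|$ is paired with the supremum norm $\|h\|_\infty$.
- For $p=1$, the Kolmogorov-Smirnov distance $c^{\rm KS}$ is paired with the total variation $\|h\|_{\rm BV}$ of $h$.
- The Monge-Kantorovich/Wasserstein distance $c^{\rm W}$ of order one is paired with the Lipschitz seminorm $\|h\|_{\rm Lip}$.

For each pair,
$$c=\sup_{\|h\|\le1}\Bigl|\int h\,\mathrm d(G^1-G^0)\Bigr|.\tag{2}$$
Proposition 1 of Choi (2025) states that
$$\beta-\tau=\int\bigl(f(\cdot,0)-l_{\theta_G}(\cdot,0)\bigr)\,\mathrm d(G^1-G^0),\tag{3}$$
which gives (1) with $m=\|f(\cdot,0)-l_{\theta_G}(\cdot,0)\|$. We replace $m$ by the distance from the truth to the model,
$$\bar m\equiv\inf_\theta\max_{d\in\{0,1\}}\|f(\cdot,d)-l_\theta(\cdot,d)\|,\tag{4}$$
which does not involve $G$.

Let $B_G$ be the supremum of $|\beta-\tau|$ over all $f$ with $\bar m\le1$. Let $B_G^\circ$ be the same supremum over *constant effects*, that is, over $f$ for which $f(\cdot,1)-f(\cdot,0)$ is constant. A researcher who tolerates a bias of $\epsilon$ can afford $\bar m$ up to exactly $\epsilon/B_G$. Without covariates, $B_G=B_G^\circ=c$.

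Two conventions are harmless. First, a function on the support of $X$ extends to $\mathcal X$ with the same seminorm, so it does not matter for $B_G$ where the seminorm is evaluated. Second, for rational $\pi$, our suprema over designs equal the suprema over empirical distributions. Indeed, moving $G^1$ and $G^0$ slightly toward each other makes the constraints strict, after which the masses can be made rational.

**Example 1.** Let $\pi=1/2$ and $f(x,d)=\mathbf 1\{x>0\}$, so that $\tau=0$ and $\bar m^{\rm KS}\le1$. Each $G^d$ puts mass $(1-\kappa)/2$ on each of $\pm1$. The remaining mass $\kappa$ is at $L>1$ for the treated and at $-L$ for the untreated. Thus $c^{\rm KS}=\kappa$, and the regression without covariates has $\beta=\kappa$. With $s(x)=x$, we find below that
$$\beta=-\frac{\kappa(L-1)}{1+\kappa L^2}.\tag{5}$$
At $L=\kappa^{-1/2}$, the bias is $(\sqrt\kappa-\kappa)/2$. For instance, when 99 percent of the units are exactly matched, controlling for $X$ raises the bias from 0.010 to 0.045. ∎

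## 3 Bias representation

Let $\mu\equiv\pi G^1+(1-\pi)G^0$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu)$. Define the imbalance function $u\equiv\mathrm d(G^1-G^0)/\mathrm d\mu$. Then
$$G^1=(1+(1-\pi)u)\mu,\qquad G^0=(1-\pi u)\mu.$$
Hence we may specify a design by $\mu$ and a mean-zero function $u$ with $-1/(1-\pi)\le u\le1/\pi$.

Let $\mathcal V$ be the span of $1,s_1,\dots,s_q$, and let $\phi\in\mathcal V$ be the projection of $u$ on $\mathcal V$ in $L^2(\mu)$. The propensity score is $\pi+vu$, and the linear propensity score is $\pi+v\phi$. The regression of $D$ on the covariates has coefficient of determination $R^2=v\|\phi\|_2^2$. Positive definiteness in Assumption 1 means that $1,s_1,\dots,s_q$ are linearly independent on the support of $\mu$ and that $R^2<1$.

**Proposition 1.** *Fix any $\theta$, and let $h_d\equiv f(\cdot,d)-l_\theta(\cdot,d)$, $\bar h\equiv\pi h_1+(1-\pi)h_0$, and $\xi\equiv f(\cdot,1)-f(\cdot,0)-\tau$. Then*
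$$(1-R^2)(\beta-\tau)=\underbrace{\langle h_0,u\rangle}_{\text{imbalance}}-\underbrace{\langle\bar h,\phi\rangle}_{\text{refitting}}-\underbrace{v\langle\xi\phi,u\rangle}_{\text{heterogeneity}}.\tag{6}$$

This is a rearrangement of the Frisch-Waugh-Lovell formula. Unlike (3), it holds at every $\theta$. Its first term is controlled by (2), and the other two vanish if the covariate means are exactly balanced. The question is how large the projection $\phi$ can be when $u$ is small in the sense of (2).

**Example 1 (Cont').** Let $S\equiv1-\kappa+\kappa L^2$ be the variance of $X$. Then $\phi(x)=2\kappa Lx/S$ and $R^2=\kappa^2L^2/S$. At $\theta=0$, the three terms in (6) are $\kappa$, $\kappa L(1-\kappa+\kappa L)/S$, and zero. This gives (5). ∎

## 4 Bias bounds

In each subsection, $B_G$ and $B_G^\circ$ refer to the seminorm paired with the distance in its title.

### 4.1 Total variation bound

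The first bound does not depend on the number or form of the covariates.

**Proposition 2.** *Let $\eta\equiv c^{\rm TV}/2\le1/2$. For every $s$,*
$$B_G^\circ\le\eta+\frac12\sqrt{\frac{\eta\,(1/v-4\eta^2)}{1-\eta}}\qquad\text{and}\qquad B_G\le\frac{\frac12\sqrt{\eta/v}+7\eta}{1-\eta}.\tag{7}$$
*For each $\eta\in(0,1/2]$, the first bound is the supremum of $B_G^\circ$ over designs on $[0,1]$ with $c^{\rm TV}=2\eta$, when $s(x)=x$.*

With groups of equal size, the exact worst case is $\eta+\sqrt{\eta(1+\eta)}$, against $2\eta$ without covariates. A single covariate causes the entire loss.

### 4.2 Kolmogorov-Smirnov bound

We now consider polynomials in a scalar control, such as an estimated propensity score. The three specifications in Choi's simulations are of this form, with degrees zero, one, and three.

**Assumption 2.** *$\mathcal X=[0,1]$ and $s(x)=(x,\dots,x^q)'$, where $q\ge1$.*

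**Proposition 3.** *Suppose that Assumption 2 holds and $c^{\rm KS}\le\kappa<1/q$. Then $R^2\le q\kappa$ and*
$$B_G\le\frac{\frac14\sqrt{q\kappa/v}+10q\kappa}{1-q\kappa}.\tag{8}$$
*Conversely, there is a fixed $f$, with no treatment effect and $\bar m\le1$, and there are designs with $c^{\rm KS}=\kappa$, such that $|\beta-\tau|=(1+o(1))\frac14\sqrt{q\kappa/v}$ as $\kappa\to0$.*

In this construction, $f$ is an indicator and $c^{\rm TV}=2q\kappa$. Replacing $f$ by $2f-1$ shows that the leading term of (7) is attained in every degree. Regarding the powers of $x$ as separate controls, it is also attained by a linear specification in every dimension.

**Example 1 (Cont').** Let $L=\kappa^{-1/2}$, and suppose that there are $n$ units with independent errors of variance $\sigma^2$. Since $R^2=\kappa/(2-\kappa)$, the standard error is about $2\sigma/\sqrt n$ and gives no warning. The bias is about $\sqrt{n\kappa}/(4\sigma)$ standard errors. If $\kappa$ is of order $n^{-1/2}$, the usual confidence interval has coverage tending to zero, even after it is widened by any fixed multiple of $c^{\rm KS}$. ∎

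### 4.3 Monge-Kantorovich/Wasserstein bound

For the Wasserstein distance, we first ask whether balance gives any guarantee at all.

**Assumption 3.** *$\mathcal X=[0,1]^p$, $q\ge1$, and $s$ is continuous. No nontrivial linear combination of $1,s_1,\dots,s_q$ vanishes on a nonempty open subset of $\mathcal X$.*

This holds if these functions are analytic and linearly independent. They form a *Chebyshev system* if every nonzero element of $\mathcal V$ has at most $q$ zeros.

**Proposition 4.** *Under Assumption 3,*
$$\lim_{c\to0}\ \sup\{B_G^\circ:c^{\rm W}\le c,\ R^2\le1/2\}=0$$
*if and only if $1,s_1,\dots,s_q$ form a Chebyshev system. In particular, the limit is positive whenever $p\ge2$.*

The absence of Chebyshev systems in higher dimensions is classical (Mairhuber, 1956). Polynomials in one variable do form such a system, and for them we can find the rate.

Choi recommends reporting several distances, so we suppose that both $c^{\rm W}$ and $c^{\rm KS}$ are reported. On $[0,1]$, $c^{\rm W}\le c^{\rm KS}$. Let $\mathcal B(c,\kappa)$ and $\mathcal B^\circ(c,\kappa)$ be the suprema of $B_G$ and $B_G^\circ$ over designs with $c^{\rm W}\le c$ and $c^{\rm KS}\le\kappa$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $q$ and $\pi$.

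**Proposition 5.** *Suppose that Assumption 2 holds and $0<c\le\kappa\le1/(2q)$.*

*(i) If $q=1$, then $c\lesssim\mathcal B^\circ(c,\kappa)\le\mathcal B(c,\kappa)\le2c$.*

*(ii) If $q\ge2$, then*
$$\mathcal B^\circ(c,\kappa)\asymp c^{\frac{q+1}{2q}}+\kappa^{\frac{q-2}{2q-2}}\,c^{\frac1{q-1}}.\tag{9}$$

*(iii) If $q\ge2$, then $\mathcal B(c,\kappa)\asymp\mathcal B^\circ(c,\kappa)+\kappa$.*

*The lower bounds in (i) and (ii) hold for the single function $f(x,d)=(1/2-x)_+$.*

The upper bound in (i) reflects the known fact that a least squares slope is an average of slopes (Yitzhaki, 1996).

The two terms of (9) come from two kinds of design. In both, most units lie close to the kink of $f$, which makes the fitted polynomial bend sharply. In the first, a small unbalanced group lies far away, where the polynomial is large. In the second, a closely matched group lies far away, where the polynomial is steep.

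For fixed $\kappa$ and $c\to0$, the first term dominates if $q=2$, and the second if $q\ge3$. This gives the exponents $1,\frac34,\frac12,\frac13,\frac14,\dots$ in the table. By (iii), when effects are heterogeneous and $q\ge2$, sending $c^{\rm W}$ alone to zero does not remove the bias.

## 5 Role of least squares

One might suspect that these losses are the price of being unbiased whenever the polynomial model is correct. Under constant effects, they are not.

**Proposition 6.** *Suppose that Assumption 2 holds and $qc^{\rm KS}<1$. There is a function $w(x,d)$, depending only on $G$ and $q$, such that*
$$\mathbf E_G[w^2]\le\frac1{v(1-qc^{\rm KS})^2}$$
*and, for every $f$,*
$$|\mathbf E_G[wf]-\tau|\le\frac{2\min\{\bar m^{\rm KS}c^{\rm KS},\ \bar m^{\rm W}c^{\rm W}\}+(q+2)\,\|f(\cdot,1)-f(\cdot,0)\|_{\rm BV}\,c^{\rm KS}}{1-qc^{\rm KS}}.\tag{10}$$

In a subsample of $n$ units, consider the estimator $n^{-1}\sum_iw(X_i,D_i)Y_i$. Like least squares, it is unbiased under the model. Under homoskedasticity, its standard error is at most $1/(1-qc^{\rm KS})$ times that of least squares, whose variance is $\sigma^2/(nv(1-R^2))$. Under constant effects, its bias is linear in both distances at once. The requirements on $w$ are convex and do not involve the outcomes, so the weights can be computed during the design phase.

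The heterogeneity term in (10) cannot be dropped when $q\ge2$. In the last design of Appendix A.5, $c^{\rm W}$ is arbitrarily small, yet two functions $f$ with $\bar m^{\rm W}\le1$ generate the same data and have parameters $c^{\rm KS}/2$ apart.

## 6 Conclusion

When misspecification is held fixed, the protection that balance gives a regression is generally a fractional power of the imbalance, and sometimes there is none. These are worst cases over designs, and a typical matched sample may do much better. They describe what a reader can conclude from the reported distances alone. A researcher who wants a guarantee proportional to the imbalance can balance the covariate means exactly or, in a polynomial model, use the weights of Proposition 6.

## References

Abadie, A. and J. Spiess (2022). Robust post-matching inference. *Journal of the American Statistical Association* 117, 983–995.

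Armstrong, T. B. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Berrut, J.-P. and L. N. Trefethen (2004). Barycentric Lagrange interpolation. *SIAM Review* 46, 501–517.

Box, G. E. P. and N. R. Draper (1987). *Empirical Model-Building and Response Surfaces*. Wiley.

Chattopadhyay, A. and J. R. Zubizarreta (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110, 615–629.

Choi, J. (2025). On the role of the design phase in a linear regression. arXiv:2509.01861.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gelman, A. and G. Imbens (2019). Why high-order polynomials should not be used in regression discontinuity designs. *Journal of Business & Economic Statistics* 37, 447–456.

Guo, K. and D. Rothenhäusler (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110, 631–644.

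Ho, D. E., K. Imai, G. King, and E. A. Stuart (2007). Matching as nonparametric preprocessing for reducing model dependence in parametric causal inference. *Political Analysis* 15, 199–236.

Imbens, G. W. (2015). Matching methods in practice: Three examples. *Journal of Human Resources* 50, 373–419.

Imbens, G. W. and D. B. Rubin (2015). *Causal Inference for Statistics, Social, and Biomedical Sciences*. Cambridge University Press.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Karlin, S. and W. J. Studden (1966). *Tchebycheff Systems*. Interscience.

Lattimore, T., C. Szepesvári, and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *International Conference on Machine Learning*.

Mairhuber, J. C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proceedings of the American Mathematical Society* 7, 609–615.

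Maran, D. and C. Szepesvári (2026). Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.

Rubin, D. B. (1973). The use of matched sampling and regression adjustment to remove bias in observational studies. *Biometrics* 29, 185–203.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. *Journal of Business & Economic Statistics* 14, 478–486.

## A Proofs

The difference $\beta-\tau$ is linear in $f$ and vanishes at every $l_\theta$. When bounding $B_G$, we may therefore take $f(\cdot,d)=h_d$ with $\|h_d\|\le1$. For $B_G^\circ$, we may take $h_1=h_0=h$.

With $\eta=c^{\rm TV}/2$, the positive and negative parts of $u$ each integrate to $\eta$. Hence
$$\|u\|_2^2\le\frac\eta\pi+\frac\eta{1-\pi}=\frac\eta v.\tag{A.1}$$

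### A.1 Proof of Proposition 1

We may subtract $l_\theta$ from $f$, so that $f(X,D)=h_0(X)+D(\tau+\xi(X))$. The residual of $D$ on $\mathcal V$ is $\dot D=D-\pi-v\phi(X)$, and $\beta=\mathbf E[\dot Df]/\mathbf E[\dot D^2]$. We have
$$\mathbf E[\dot DD]=\mathbf E[\dot D^2]=v(1-R^2),\qquad\mathbf E[\dot Dh_0]=v\langle h_0,u-\phi\rangle.$$
Since $\int\xi\,\mathrm dG^1=0$ and $\langle1,\phi\rangle=0$,
$$\mathbf E[\dot DD\xi]=-\pi v\langle\xi\phi,1+(1-\pi)u\rangle=-v\bigl(\pi\langle h_1-h_0,\phi\rangle+v\langle\xi\phi,u\rangle\bigr).$$
Adding these terms gives (6). ∎

### A.2 Proof of Proposition 2

Assume that $u\ne0$. Let $U\equiv\|u\|_2$, $a\equiv\|u-\phi\|_2/U$, and $b\equiv\|\phi\|_2/U$, so that $a^2+b^2=1$. For $\|h\|_\infty\le1$, let $T\equiv|\langle h,u\rangle|\le2\eta$.

The component of $u-\phi$ along $u$ is $a^2u$, and the remainder has norm $abU$. The component of $h$ orthogonal to $u$ has norm at most $(1-T^2/U^2)^{1/2}$. By (6) and (A.1),
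$$|\beta-\tau|\le\frac{Ta^2+\sqrt{\eta/v-T^2}\,ab}{a^2+(1-\eta)b^2}.$$
The maximum of this ratio over $(a,b)$ is the larger eigenvalue of $\begin{pmatrix}T&K/2\\K/2&0\end{pmatrix}$, where $K^2=(\eta/v-T^2)/(1-\eta)$. This eigenvalue is
$$\frac T2+\frac12\sqrt{\frac{\eta(1/v-T^2)}{1-\eta}}.$$
It increases in $T\in[0,2\eta]$, because $\eta\le1/2$ and $1/v\ge4$. This proves the first bound.

For sharpness, take four atoms with
$$\mu=\bigl(\pi\eta,\ (1-\pi)\eta,\ \tfrac12-\pi\eta,\ \tfrac12-(1-\pi)\eta\bigr),\quad u=\bigl(\tfrac1\pi,-\tfrac1{1-\pi},0,0\bigr),\quad h=(1,-1,1,-1).$$
Both $u$ and $h$ have mean zero, and $U^2=\eta/v$, $T=2\eta$, $\|h\|_2=1$. Let $\tilde h$ be the normalized component of $h$ orthogonal to $u$. With the maximizing $a,b\ge0$, locate the atoms at $X=bu/U-a\tilde h$. Then $\phi=bUX$, and every inequality above is an equality. If two locations coincide, perturb them slightly. An affine map then places the design in $[0,1]$.

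For the second bound, $\phi\perp u-\phi$ gives $\|\phi-u/2\|_2=U/2$. The three terms in (6) are thus at most $2\eta$, $\eta+U/2$, and $4vU^2$ in absolute value, where we use $|\xi|\le4$. Now apply (A.1), which also gives $R^2\le\eta$. ∎

### A.3 Proof of Proposition 3

We first compare $u$ with a function concentrated in the tails.

**Lemma 1.** *Suppose that $\langle\mathbf 1\{\psi>y\},u\rangle\le k$ for all $y$, where $0<k<1$. There is a function $u^*$ with $\int|u^*|\,\mathrm d\mu\le2k$, $\|u^*\|_2^2\le k/v$, and $\langle\psi,u\rangle\le\langle\psi,u^*\rangle$.*

*Proof.* Choose a threshold $y_+$ and a function $0\le u^+\le1/\pi$ with integral $k$, equal to $1/\pi$ where $\psi>y_+$ and to zero where $\psi<y_+$. Likewise, choose $y_-$ and $0\le u^-\le1/(1-\pi)$ with integral $k$, equal to $1/(1-\pi)$ where $\psi<y_-$ and to zero where $\psi>y_-$. Since $\mu\{\psi>y_+\}+\mu\{\psi<y_-\}\le k<1$, we have $y_-\le y_+$. Thus
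$$\psi=y_-+(\psi-y_+)_+-(y_--\psi)_++\int_{y_-}^{y_+}\mathbf 1\{\psi>y\}\,\mathrm dy.$$
The bounds on $u$ give
$$\langle\psi,u\rangle\le\langle\psi-y_+,u^+\rangle+\langle y_--\psi,u^-\rangle+k(y_+-y_-)=\langle\psi,u^+-u^-\rangle.$$
Take $u^*=u^+-u^-$, and note that $\|u^*\|_2^2\le k/\pi+k/(1-\pi)$. ∎

In particular, $\langle\psi,u\rangle\le\sqrt{k/v}\,\|\psi\|_2$. By (A.1), this also holds when $k\ge1$.

*Upper bound.* The function $\mathbf 1\{\phi>y\}$ has total variation at most $q$. By (2), Lemma 1 applies to $\phi$ with $k=q\kappa$. Hence $\|\phi\|_2^2=\langle\phi,u\rangle\le\langle\phi,u^*\rangle$. It follows that $R^2\le q\kappa$ and $\|\phi-u^*/2\|_2\le\|u^*\|_2/2$.

Since $\phi$ has mean zero, we may center $\bar h$ so that $|\bar h|\le1/2$. We obtain
$$|\langle\bar h,\phi\rangle|\le\tfrac12q\kappa+\tfrac14\sqrt{q\kappa/v}.$$

For an interval $J=[x,1]$, the level sets of $\pm\phi\mathbf 1_J$ have indicators of total variation at most $q+1\le2q$. Hence
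$$v|\langle\phi\mathbf 1_J,u\rangle|\le v\sqrt{2q\kappa/v}\,\|\phi\|_2\le2q\kappa.$$
We have $\|\xi\|_{\rm BV}\le2$ and $|\xi|\le2$. On the support of $\mu$, therefore, $\xi$ is a combination of such indicators $\mathbf 1_J$, with coefficients of total absolute value at most four. Thus
$$v|\langle\xi\phi,u\rangle|\le8q\kappa.\tag{A.2}$$
Together with $|\langle h_0,u\rangle|\le\kappa$, these estimates prove (8).

*Lower bound.* By affine invariance, we work on $[-1,1]$. Let $T_q$ be the Chebyshev polynomial, with extreme points $1=y_0>\dots>y_q=-1$, where $T_q(y_j)=(-1)^j$. Let $n_0=n_q=1$ and $n_j=2$ otherwise. The numbers $(-1)^jn_j$ are proportional to the divided-difference weights at these points (Berrut and Trefethen, 2004). That is, $\sum_j(-1)^jn_jr(y_j)=0$ for every polynomial $r$ of degree less than $q$.

Define $\psi\equiv(T_q+1-2\pi)/(2v)$. At the points $y_j$, it alternates between $1/\pi$ and $-1/(1-\pi)$, so it has $q$ simple zeros $z_1,\dots,z_q$ in $(-1,1)$. Let $A\equiv\sqrt{q\kappa/v}$. For small $\kappa$, construct the following design.

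- At each $y_j$, put mass $\kappa n_j/|\psi(y_j)|$, with $u=\psi$.
- At each $z_j$, put mass $\sqrt\kappa$, with $u=0$.
- Split the remaining mass equally between the two points $x_\pm=z_1+O(\sqrt\kappa)$ at which $\psi=\pm A$, with $u=0$.

Then $G^1-G^0=\kappa\sum_j(-1)^jn_j\delta_{y_j}$. Consequently, $c^{\rm KS}=\kappa$, $c^{\rm TV}=2q\kappa$, and $u$ is orthogonal to all polynomials of degree less than $q$. Also, $\langle u,\psi\rangle=A^2$ and $\|\psi\|_2^2=(2+o(1))A^2$.

If $\deg r<q$, then $\|r'\|_\infty\lesssim\max_j|r(z_j)|\le\kappa^{-1/4}\|r\|_2$. Hence
$$|\langle\psi,r\rangle|\le A\,|r(x_+)-r(x_-)|\lesssim\kappa^{3/4}\|r\|_2.$$
The projection $\psi_0$ of $\psi$ on these polynomials thus has norm $o(A)$. Since $\phi=A^2(\psi-\psi_0)/\|\psi-\psi_0\|_2^2$, we get $\|\phi-\psi/2\|_2=o(A)$.

Let $f(\cdot,d)=h$ be the indicator of the half-line from $z_1$ that contains $x_+$. It does not depend on $\kappa$. We have $\langle h,\psi\rangle=A/2+O(\kappa)$ and $\langle h,u\rangle=O(\kappa)$. By (6), $|\beta-\tau|=(1+o(1))A/4$. ∎

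### A.4 Proof of Proposition 4

Write $z(x)\equiv(1,s(x)')'$. The Chebyshev property says that the vectors $z(x)$ at any $q+1$ distinct points are linearly independent.

We will use the following formula. Suppose that $\mu$ has $q+2$ atoms $x_i$, with masses $\mu_i$, and that the vectors $z(x_i)$ span $\mathbb R^{q+1}$. Let $\omega\ne0$ satisfy $\sum_i\omega_iz(x_i)=0$. The orthogonal complement of $\mathcal V$ is then spanned by $(\omega_i/\mu_i)_i$. By (6), for $f(\cdot,d)=h$,
$$|\beta-\tau|\ge|\langle h,u-\phi\rangle|=\frac{|\sum_i\omega_ih(x_i)|\,|\sum_i\omega_iu(x_i)|}{\sum_i\omega_i^2/\mu_i}.\tag{A.3}$$
Any mean-zero $u$ with $|u|\le1$ gives a valid design here, with $R^2\le1/4$.

*Sufficiency.* Take designs with $c^{\rm W}\to0$ and $R^2\le1/2$, and 1-Lipschitz functions $h_n$ with $h_n(0)=0$. Let $\nu_n\equiv\phi_n\mu_n$. By (6), it is enough to show that every such sequence has a subsequence along which $\int h_n\,\mathrm d\nu_n\to0$. We may assume that $\phi_n\ne0$.

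The total variation norm of $\nu_n$ is at most $v^{-1/2}$. Along a subsequence, $\nu_n\to\nu$ weakly, $h_n$ converges uniformly, and $\psi_n\equiv\phi_n/\|\phi_n\|_\infty$ converges uniformly to a nonzero $\psi\in\mathcal V$.

Each $\chi\in\mathcal V$ is a uniform limit of Lipschitz functions, so $\int\chi\,\mathrm d\nu_n=\int\chi\,\mathrm d(G_n^1-G_n^0)\to0$. Thus $\nu$ annihilates $\mathcal V$. The measure $\psi\nu$ has total mass zero and is the weak limit of the nonnegative measures $\psi_n\nu_n$, so it vanishes. Therefore $\nu$ is carried by the zeros of $\psi$, of which there are at most $q$. Linear independence of $z$ at these points gives $\nu=0$, as required.

*Necessity.* Suppose that the Chebyshev property fails. Then some $z(x_0)$ is a combination of at most $q$ independent vectors $z(x_i)$ with $x_i\ne x_0$. The range of $z$ spans $\mathbb R^{q+1}$, so we can add points until $z(x_1),\dots,z(x_q)$ are independent.

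Let $\chi\in\mathcal V$ be nonzero and vanish at $x_1,\dots,x_q$, and hence at $x_0$. By Assumption 3, there are points $y''\to x_0$ with $\chi(y'')\ne0$. On the segment from $x_0$ to $y''$, choose $y'$ with $\chi(y')=\chi(y'')/2$. Then $2z(y')-z(y'')$ lies in the hyperplane spanned by $z(x_1),\dots,z(x_q)$:
$$2z(y')-z(y'')=\sum_{i=1}^qb_iz(x_i).$$
The coefficients $b_i$ stay bounded as $y''\to x_0$, and the first coordinate gives $\sum_ib_i=1$.

Put equal masses on $y',y'',x_1,\dots,x_q$, and let $u=(1,-1,0,\dots,0)$. Then $c^{\rm W}\to0$. Let $r\equiv\min_{i\ge1}|x_i-x_0|$ and $h(x)\equiv\min\{|x-x_0|,r\}$. Apply (A.3) with $\omega=(2,-1,-b_1,\dots,-b_q)$. The numerator tends to $3r>0$, and the denominator is bounded. Hence the bias stays away from zero.

Finally, let $p\ge2$, and take $y$ strictly between the extremes of $s_1$. The set $\{s_1=y\}$ disconnects the cube, so it is infinite, and the Chebyshev property fails. ∎

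### A.5 Proof of Proposition 5

The main step is a bound on the refitting term.

**Lemma 2.** *Suppose that Assumption 2 holds with $q\ge2$. Let $A\equiv\|\phi\|_2$, $c\equiv c^{\rm W}$, and $b\equiv\sup\{|\langle h,\phi\rangle|:\|h\|_{\rm Lip}\le1\}$. Then*
$$b\lesssim c^{\frac{q+1}{2q}}+A^{\frac{q-2}{q-1}}c^{\frac1{q-1}}.$$

*Proof.* Assume that $\phi\ne0$. Define $M(x)\equiv\int_{(x,\infty)}u\,\mathrm d\mu$ and $N(x)\equiv\int_{(x,\infty)}\phi\,\mathrm d\mu$. Unmarked integrals below are Lebesgue integrals over $[0,1]$.

For Lipschitz $h$, we have $\langle h,u\rangle=\int h'M$ and $\langle h,\phi\rangle=\int h'N$. Thus $c=\int|M|$ and $b=\int|N|$. Also $|N|\le A$, and since $u-\phi\perp\mathcal V$,
$$\int rN=\int rM\quad\text{for every polynomial }r\text{ of degree less than }q.\tag{A.4}$$

Let $\rho$ be the distance to a nonempty set of at most $q$ points, and let $j\ge0$ be an integer. For every $\delta>0$, we have $b\le2q\delta A+\delta^{-j}\int\rho^j|N|$. Optimizing over $\delta$ gives
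$$b\lesssim A^{\frac j{j+1}}\Bigl(\int\rho^j|N|\Bigr)^{\frac1{j+1}}.\tag{A.5}$$

*Step 1: sign changes.* The zeros of $\phi$ in $[0,1]$ divide the line into intervals on which $N$ is monotone, and $N$ vanishes outside $[0,1]$. Hence $N$ has as many sign changes as the sequence of its values at these zeros. Call this number $k$, so that $k\le q-1$.

Choose points $t_1\le\dots\le t_k$ in $[0,1]$ such that $rN$ has constant sign, where $r(x)\equiv\prod_i(x-t_i)$. By (A.4),
$$I\equiv\int|rN|=\Bigl|\int rM\Bigr|\le c.$$
If $k=0$, then $b\le c$. Otherwise, let $\rho(x)\equiv\min_i|x-t_i|$. If $k\le q-2$, then $|r|\ge\rho^{q-2}$, and (A.5) with $j=q-2$ proves the lemma.

It remains to treat $k=q-1$. In this case, $\phi(x)=a\prod_{i=1}^q(x-z_i)$ with $z_1<\dots<z_q$ in $[0,1]$. The values $N(z_i)$ strictly alternate in sign, and we can take $t_i\in[z_i,z_{i+1}]$. The rest of the proof uses the bounds on $u$ only through $|u|\le1/v$, so we may change signs to make $a>0$. Then $rN\ge0$.

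*Step 2: localization.* Define $y>0$ by $ay^q=2/v$. Let $\lambda\equiv z_q-z_1$ and $W\equiv[z_1-y,z_q+y]\cap[0,1]$, and let $\ell$ be the length of $W$.

On each side of $W$, $\phi$ has constant sign and $|\phi|\ge2|u|$. Since $u$ and $\phi$ have mean zero, it follows that $|M|\le|N|/2$ outside $W$. Thus $I=\int rM\le c\ell^{q-1}+I/2$.

Next, let $\bar\phi$ be the continuous function that equals $\phi$ on $W$ and is constant on each side of it. Then $\|\bar\phi\|_{\rm Lip}\le qa\ell^{q-1}$ and $|(\phi-\bar\phi)u|\le\phi^2/2$. Thus $A^2=\langle\phi,u\rangle\le qa\ell^{q-1}c+A^2/2$. We have shown that
$$I\le2c\ell^{q-1}\qquad\text{and}\qquad A^2\le2qa\ell^{q-1}c.\tag{A.6}$$

*Step 3: clustered zeros.* Suppose that $\lambda\le y$. Then $\ell\le3y$, so $a\ell^q\lesssim1$ and $A^2\lesssim c/\ell$. By (A.5) with $j=q-1$,
$$b\lesssim(c/\ell)^{\frac{q-1}{2q}}(c\ell^{q-1})^{\frac1q}=c^{\frac{q+1}{2q}}\ell^{\frac{q-1}{2q}}\le c^{\frac{q+1}{2q}}.$$

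*Step 4: dispersed zeros.* Suppose that $\lambda>y$. Then $\ell\le\min\{3\lambda,1\}$, and (A.6) gives $I\le6c\lambda$. By (A.5) with $j=q-2$, it suffices to prove that $\int\rho^{q-2}|N|\lesssim c$.

If $t_{q-1}-t_1\ge\lambda/3$, every $x$ is at distance at least $\lambda/6$ from $t_1$ or from $t_{q-1}$. Then $|r|\ge\lambda\rho^{q-2}/6$, which suffices.

Otherwise, one of $z_q-t_{q-1}$ and $t_1-z_1$ is at least $\lambda/3$. By reflection, assume the former. Let $t\equiv t_{q-1}$, $t'\equiv(t+z_q)/2$, and $r_1(x)\equiv r(x)/(x-t)$. The function $r_1N$ is nonpositive to the left of $t$ and nonnegative to the right. On $(t,z_q]$, both factors are nonnegative and nondecreasing, since $\phi\le0$ there. Therefore
$$\int_t^1r_1N\le2\int_{t'}^1r_1N\le\frac{2I}{t'-t}\le72c.$$
By (A.4), $\int|r_1N|=2\int_t^1r_1N-\int r_1M\le145c$. As $|r_1|\ge\rho^{q-2}$, the proof is complete. ∎

*Upper bounds.* Let $q=1$. The fitted slope $\gamma$ is the within-group covariance of $X$ and $h_D(X)$, divided by the within-group variance of $X$. For independent draws $X,X'$ from $G^d$,
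$$|\mathbf{Cov}[X,h_d(X)]|=\tfrac12\bigl|\mathbf E[(X-X')(h_d(X)-h_d(X'))]\bigr|\le\mathbf{Var}[X].$$
Thus $|\gamma|\le1$, and (3) gives $|\beta-\tau|\le2c$.

Let $q\ge2$. By Proposition 3, $R^2\le1/2$ and $\|\phi\|_2^2\le q\kappa/v$. The first term of (6) is at most $c\le c^{(q+1)/(2q)}$, and Lemma 2 bounds the second. The third vanishes under constant effects. In general, (A.2) bounds it, because $\|h\|_{\rm BV}\le\|h\|_{\rm Lip}$ on $[0,1]$. This proves the upper bounds in (ii) and (iii).

*Lower bounds.* Let $h(x)=(1/2-x)_+$. In the first two designs, we apply (A.3) with the divided-difference weights $\omega_i=1/\prod_{j\ne i}(x_i-x_j)$ on points $x_0<\dots<x_{q+1}$. These weights annihilate polynomials of degree at most $q$. In both designs, $h(x_0)=\delta$ and $h$ vanishes at the other points.

*First design ($q\ge1$).* Let $\delta\equiv c^{1/(2q)}/(4q)$. Put $x_i=1/2+(i-1)\delta$ for $0\le i\le q$, and $x_{q+1}=1$. Give the last point mass $c$ and $u=1$. Give the others equal masses and $u=-c/(1-c)$. Then $c^{\rm W}\le c^{\rm KS}=c$.

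We have $|\omega_i|\asymp\delta^{-q}\asymp c^{-1/2}$ for $i\le q$, and $\omega_{q+1}\asymp1$. Since $\sum_i\omega_i=0$, we also have $\sum_i\omega_iu(x_i)=\omega_{q+1}/(1-c)$. The denominator in (A.3) is of order $1/c$, so
$$|\beta-\tau|\gtrsim\frac{\delta c^{-1/2}}{1/c}\asymp c^{\frac{q+1}{2q}}.$$

*Second design ($q\ge2$).* Let $\delta\equiv(c/\sqrt\kappa)^{1/(q-1)}/(4q)$ and $\zeta\equiv c/(8\kappa)$. Put $x_i=1/2+(i-1)\delta$ for $0\le i<q$, $x_q=1-\zeta$, and $x_{q+1}=1$. Give the last two points mass $\kappa$ each, with $u=-1$ and $u=1$. Give the others equal masses and $u=0$. Then $c^{\rm KS}=\kappa$ and $c^{\rm W}=c/8$.

We have $|\omega_i|\asymp\delta^{1-q}\asymp\sqrt\kappa/c$ for $i<q$, and $-\omega_q\asymp\omega_{q+1}\asymp\kappa/c$. The denominator in (A.3) is of order $\kappa/c^2$, so
$$|\beta-\tau|\gtrsim\frac{(\delta\sqrt\kappa/c)(\kappa/c)}{\kappa/c^2}=\delta\sqrt\kappa\asymp\kappa^{\frac{q-2}{2q-2}}c^{\frac1{q-1}}.$$

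*Third design ($q\ge2$).* Let both $G^d$ spread mass $1-\kappa$ equally over the same $q-1$ points of $[0,1/2]$. Put the remaining treated mass at $1$, and the remaining untreated mass at $1-\zeta$. Again $c^{\rm KS}=\kappa$ and $c^{\rm W}=c/8$, and $R^2=\kappa<1$.

For $f(x,d)=d(x-1/2)_+$, we have $\bar m\le1$ and $\tau=\kappa/2$. On the support of $G$, however, $f$ equals the polynomial of degree $q$ that is $1/2$ at $1$ and zero at the other $q$ points. Thus $\beta=0$, and the bias is $\kappa/2$. ∎

### A.6 Proof of Proposition 6

Write $\kappa=c^{\rm KS}$ and $c=c^{\rm W}$. We work in the finite-dimensional space of functions $f$ on $\operatorname{supp}\mu\times\{0,1\}$. Let $f_d\equiv f(\cdot,d)$ and $\Delta\equiv f_1-f_0$. Define the seminorms
$$n_1(f)\equiv\sqrt{\mathbf E_G[f^2]/v},\qquad n_2(f)\equiv\inf\bigl\{2\kappa\|h\|_{\rm BV}+2c\|k\|_{\rm Lip}\bigr\}+(q+2)\kappa\|\Delta\|_{\rm BV},$$
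where the infimum is over decompositions $f_0=P+h+k$ with $P\in\mathcal V$. We claim that
$$(1-q\kappa)|\tau|\le n_1(f)+n_2(f).\tag{A.7}$$

Fix a decomposition. Extend $h$, $k$, and $\Delta$ to $[0,1]$ by linear interpolation, and by constants beyond the support. This preserves their seminorms and extends $f_0$ and $f_1$.

Let $\chi(x)$ be the median of $0$, $-f_0(x)$, and $\Delta(x)$. Then $|\chi|\le|f_0|$ and $|\Delta-\chi|\le|f_1|$. With $M$ as in Lemma 2,
$$\tau=\int(\Delta-\chi)\,\mathrm dG^1+\int\chi\,\mathrm dG^0+\int\chi'M.$$
By the Cauchy-Schwarz inequality, the first two terms together are at most $n_1(f)$ in absolute value.

For the third term, note that $\chi'\in\{0,-f_0',\Delta'\}$ almost everywhere. Let $L\equiv\|k\|_{\rm Lip}$ and $\Omega\equiv|h'|+|\Delta'|$. Where $|P'|\le L$, we have $|\chi'|\le2L+\Omega$.

The set where $|P'|>L$ has at most $q$ components, because $(P')^2-L^2$ has degree at most $2q-2$. On a component $J$, the sign of $P'+k'$ is constant. So either $\chi'\le\Omega$ or $\chi'\ge-\Omega$ holds almost everywhere on $J$. Moreover, $\tau$ lies between the extremes of $\Delta$, so the range of $\chi$ has length at most $|\tau|+\|\Delta\|_{\rm BV}$. Hence
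$$\int_J|\chi'|\le\Bigl|\int_J\chi'\Bigr|+2\int_J\Omega\le|\tau|+\|\Delta\|_{\rm BV}+2\int_J\Omega.$$
Using $|M|\le\kappa$ and $\int|M|=c$, we obtain
$$\Bigl|\int\chi'M\Bigr|\le2Lc+\kappa\bigl(q|\tau|+(q+2)\|\Delta\|_{\rm BV}+2\|h\|_{\rm BV}\bigr),$$
which proves (A.7).

Now regard $(1-q\kappa)\tau$ as a linear functional on the diagonal pairs $(f,f)$. By the Hahn-Banach theorem, it extends to all pairs $(f,\tilde f)$, dominated by $n_1(f)+n_2(\tilde f)$. Thus $(1-q\kappa)\tau=\Lambda_1+\Lambda_2$ for linear functionals with $|\Lambda_i|\le n_i$.

By the Riesz representation theorem, $\Lambda_1(f)=(1-q\kappa)\mathbf E_G[wf]$ for some $w$ with $(1-q\kappa)^2\mathbf E_G[w^2]\le1/v$. Finally,
$$(1-q\kappa)\,|\mathbf E_G[wf]-\tau|=|\Lambda_2(f)|\le n_2(f).$$
Taking $k=0$ or $h=0$ in the definition of $n_2$ gives (10). ∎
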